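# Exact minimax tests and non-Gaussian sharp asymptotics for signal detection over ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax signal detection in a Gaussian sequence model with bounded singular values. The alternative is an ellipsoid with a ball removed, the radius of the ball being smaller than the largest semi-axis. The classical sharp results require the noise level to vanish and the Ingster filters to become uniformly small. We remove both restrictions.

At every fixed noise level, the minimax test and the least favourable prior are unique. They involve only the first $D$ observations, with an explicit bound on $D$, and no quadratic test is minimax. We then identify all subsequential limits of the minimax error at the separation rate, with no condition on the filters, as the values of explicit limit testing problems.

For severely ill-posed problems with regularly growing sequences, every quadratic test loses a fixed amount of power at the separation rate. For geometric sequences, the normalized minimax separation radius is asymptotically log-periodic, and it has no limit if the prescribed second kind error is small. For extremely ill-posed problems, under a mild regularity condition, the limit reduces to a two-dimensional Neyman–Pearson problem.

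**AMS 2000 subject classifications:** 62G10, 62C20, 62G20

**Keywords and phrases:** Gaussian sequence models, ill-posed inverse problems, least favourable priors, minimax signal detection.

## 1 Introduction

Our observations come from the Gaussian sequence model
$$Y_j=b_j\theta_j+\varepsilon\xi_j,\qquad j\in\mathbb N. \tag{1.1}$$
The $\xi_j$ are independent standard Gaussian variables, the noise level $\varepsilon>0$ is known, and the sequence $b$ is known, positive and bounded. This is a linear inverse problem in white noise, written in the singular basis of the operator. At a level $\alpha\in\,]0,1[$, we test
$$H_0:\theta=0\quad\text{versus}\quad H_1:\theta\in\Theta_a(r)=\Big\{\theta:\ \sum_j a_j^2\theta_j^2\le1,\ \|\theta\|\ge r\Big\}. \tag{1.2}$$
The sequence $a$ is positive, non-decreasing and tends to infinity, and $0<r<1/a_1$. These assumptions hold throughout.

Marteau and Sapatinas [12] compare the two existing theories for (1.2).

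- (non-asymptotic approach) For fixed $\varepsilon$, the minimax separation radius is bounded from above and below, and the bounds match up to constants under mild conditions [1, 9].
- (asymptotic approach) Let $\bar\theta$ minimize $\sum_j b_j^4\theta_j^4$ over $\Theta_a(r)$, and put
$$u^2=\frac1{2\varepsilon^4}\sum_j b_j^4\bar\theta_j^4,\qquad \omega_0=\frac{\max_j b_j^2\bar\theta_j^2}{(2\sum_j b_j^4\bar\theta_j^4)^{1/2}} .$$
The minimax second kind error probability tends to $1-\alpha$ if $u\to0$, and to $0$ if $u\to\infty$. If $u$ is bounded and $\omega_0\to0$, it equals $\Phi(t_{1-\alpha}-u)+o(1)$, and a quadratic test attains this value [3, 5, 6, 7]. See also [8].

Two questions remain. First, neither theory says what the minimax test is at a given noise level. To our knowledge, the only exactly solved relative of (1.2) is the finite-dimensional spherical problem, where invariance leads to the chi-square test.

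Second, the condition $\omega_0\to0$ fails in severely and extremely ill-posed problems. For these, Ingster, Sapatinas and Suslina [7] obtain separation rates and distinguishability conditions, but not the limiting error. Remark 4.1 of [12] singles out this case and states that the error then tends to $0$ or to $1-\alpha$. We shall see that every intermediate value occurs.

Theorems 3.1 and 3.2 address the first question. The exact minimax test has a finite spectral cut-off, although the alternative is infinite-dimensional, and it is never quadratic. Theorem 4.1 answers the second question for all sequences $a$ and $b$. Theorems 5.1 and 5.2 give the sharp asymptotics of severely and extremely ill-posed problems with regular sequences.

Several tools are classical: least favourable priors [11], the convexity of Bayes acceptance regions [2], Prékopa's theorem [13] and limits of experiments [10]. Lemma 3.1 adapts the unique continuation argument used for non-radiating sources in potential theory. Non-Gaussian limits of another kind, caused by sparse alternatives, are studied in [6].

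Section 2 sets up the problem. Sections 3 and 4 treat the non-asymptotic and asymptotic frameworks. Section 5 contains the examples, and Section 6 concludes.

We write $\Phi$ for the standard Gaussian distribution function and $t_\gamma=\Phi^{-1}(\gamma)$. Also, $x^\pm=\max(\pm x,0)$, $x\wedge y=\min(x,y)$, and $\|\cdot\|$ is the $l^2$-norm.

## 2 Minimax signal detection

### 2.1 Definitions

An $\alpha$-level test is a measurable function $\Psi(Y)\in[0,1]$ with $\mathbb E_0\Psi\le\alpha$. The minimax second kind error probability and the minimax separation radius are
$$\beta_{\varepsilon,\alpha}(r)=\inf_\Psi\sup_{\theta\in\Theta_a(r)}\mathbb E_\theta(1-\Psi),\qquad \tilde r_\varepsilon=\inf\{r:\beta_{\varepsilon,\alpha}(r)\le\beta\},$$
where $\Psi$ ranges over $\alpha$-level tests. For a prior $\pi$ with likelihood ratio $L_\pi$, the Neyman–Pearson lemma gives
$$\beta(\pi):=\inf_\Psi\mathbb E_0[L_\pi(1-\Psi)]=\sup_{k\ge0}\{\mathbb E_0(L_\pi\wedge k)-k\alpha\}. \tag{2.1}$$
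A prior on $\Theta_a(r)$ is *least favourable* if $\beta(\pi)=\beta_{\varepsilon,\alpha}(r)$.

The $\alpha$-level tests form a convex, weak-$*$ compact set. Hence, by the minimax theorem [4], the minimax error against any family dominated by the null law is the supremum of $\beta(\pi)$ over finitely supported priors.

**Definition 2.1.** A test $\mathbf 1\{T>0\}$ is *quadratic* if $T$, as a function of any finite set of the $Y_j$, is a polynomial of degree at most two for almost all values of the others.

This includes the tests built from spectral cut-off, Tikhonov, Ingster or any other filters.

### 2.2 A normalization and three elementary facts

Put
$$X_j=\frac{Y_j}\varepsilon,\qquad \mu_j=\frac{b_j\theta_j}\varepsilon,\qquad v_j=\mu_j^2,\qquad c_j=\frac{\varepsilon^2}{r^2b_j^2},\qquad e_j=a_j^2r^2 .$$
Then $e_1<1$ and $\inf_jc_j>0$. The alternative becomes
$$\sum_jc_jv_j\ge1,\qquad \sum_je_jc_jv_j\le1, \tag{2.2}$$
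and $\sqrt2\,u$ is the minimum of $\|v\|$ under (2.2). For $v\ge0$, let $\mathbb Q_v$ be the law of $(\pm\sqrt{v_j}+\xi_j)_j$ with independent uniform signs.

**Lemma 2.1.** *For $v,w\ge0$, we have $1+\chi^2(\mathbb Q_{v+w}\,\|\,\mathbb Q_v)\le\exp(\|w\|^2/2)$.*

*Proof.* The Laplace transform of $(\sqrt{v_j}+\xi_j)^2$ is $(1+2s)^{-1/2}\exp(-v_js/(1+2s))$. The second factor is the Laplace transform of a compound Poisson variable $U_j\ge0$. So the randomization $X_j\mapsto\pm(X_j^2+U_j)^{1/2}$ maps $\mathbb Q_0$ to $\mathbb Q_v$ and $\mathbb Q_w$ to $\mathbb Q_{v+w}$. It cannot increase the divergence, and $1+\chi^2(\mathbb Q_w\|\mathbb Q_0)=\prod_j\cosh w_j\le e^{\|w\|^2/2}$. $\square$

Next, for $w\ge0$, the statistic $T_w=\sum_jw_j(X_j^2-1)$ satisfies
$$\mathbb E\,T_w=\langle w,v\rangle,\qquad \operatorname{Var}T_w\le2\|w\|^2+4\|w\|\langle w,v\rangle. \tag{2.3}$$
Finally, combining the two constraints in (1.2) gives
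$$\sum_{j<n}(a_n^2-a_j^2)\theta_j^2\ge a_n^2r^2-1\qquad\text{for all }\theta\in\Theta_a(r),\ n\in\mathbb N. \tag{2.4}$$

## 3 The non-asymptotic framework

In this section $\varepsilon$ is fixed and $\beta=\beta_{\varepsilon,\alpha}(r)$.

### 3.1 The minimax test

**Theorem 3.1.** *We have $0<\beta<1-\alpha$, and the following hold.*

*(a) There is exactly one least favourable prior $\pi$ and, up to null sets, exactly one minimax test. There is an integer $D$, with $a_Dr>1$, such that $\pi(\theta_j\ne0)>0$ if and only if $j\le D$. The minimax test is*
$$\Psi^\star=\mathbf 1\{L>k\},\qquad L=\int\prod_{j\le D}e^{-\mu_j^2/2}\cosh(\mu_jX_j)\,d\pi,$$
*where $\mathbb P_0(L>k)=\alpha$.*

*(b) Every $\theta$ in the support of $\pi$ satisfies $\|\theta\|=r$ and $\sum_ja_j^2\theta_j^2=1$.*

*(c) The cut-off $D$ satisfies*
$$\varepsilon^2\bigg(\sum_{j\le D}b_j^{-4}\Big(1\wedge\frac{a_D^2-a_j^2}{a_D^2-r^{-2}}\Big)^2\bigg)^{1/2}\le\frac{\sqrt{2(1-\beta)/\beta}}{\ln((1-\alpha)/\beta)}\;r^2. \tag{3.1}$$

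We make two comments before the proof.

- Discarding all observations beyond $D$ costs nothing at all. The left side of (3.1) is a tapered form of the standard deviation term $\varepsilon^2(\sum_{j\le D}b_j^{-4})^{1/2}$ in [9, 12].
- If $D=2$, then (b) determines $\theta_1^2$ and $\theta_2^2$, and the minimax test rejects for large values of $\cosh(\mu_1X_1)\cosh(\mu_2X_2)$. This happens if $a_1<1/r<a_2<a_3$ and $b_2$ is small enough. Indeed, as $b_2\to0$, the alternative $(r,0,\dots)$ keeps $\beta$ away from $0$, and (2.4) with $n=2$ keeps it away from $1-\alpha$. Then (3.1) excludes $D\ge3$.

*Proof.* **Step 1: a saddle point.** The set $\Theta_a(r)$ is compact in $l^2$, and $\beta(\cdot)$ is concave and upper semicontinuous. So a least favourable prior $\pi$ exists, and by averaging we may take it invariant under sign changes.

Call $j$ *active* if $\pi(\mu_j\ne0)>0$. For an active $j$, the ratio $L=L_\pi$ is strictly increasing in $|X_j|$, so its law has no atoms. Every minimax test is most powerful against $\pi$, and thus equals $\mathbf 1\{L>k\}$ almost surely. Markov's inequality gives $k\le1/\alpha$. Since $L$ is positive and not constant, $0<\beta<1-\alpha$.

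Let
$$h(\mu)=\mathbb P_\mu(L\le k)=\mathbb E_0\big[\mathbf 1\{L\le k\}\,e^{\langle\mu,X\rangle-\|\mu\|^2/2}\big].$$
This function is smooth on $l^2$, analytic on finite-dimensional affine subspaces, and invariant under sign changes. It is also log-concave. Indeed, $L_n=\mathbb E_0[L\mid X_1,\dots,X_n]$ is convex, so $\mathbb P_\mu(L_n\le k)$ is log-concave in $\mu$ by Prékopa's theorem, and it converges to $h(\mu)$.

In particular, $h$ is non-increasing along rays from $0$ and in each $|\mu_j|$. We have $h(0)=1-\alpha$, $h\le\beta$ on the alternative, and $h=\beta$ on the support of $\pi$. Write $H(v)=h(\mu)=\mathbb Q_v(L\le k)$.

**Step 2: two bounds on the gradient.** Fix $\mu$ in the support of $\pi$. Put
$$g_j=-\frac{\partial H}{\partial v_j}(v)\ge0,\qquad \lambda=\sum_jg_jv_j=-\tfrac12\langle\mu,\nabla h(\mu)\rangle .$$
The derivative exists at $v_j=0$ too, since $h$ is even and analytic in $\mu_j$. Concavity of $\ln h$ between $0$ and $\mu$ gives $\ln(1-\alpha)\le\ln\beta+2\lambda/\beta$, that is,
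$$\lambda\ge\lambda_0:=\frac\beta2\ln\frac{1-\alpha}\beta>0. \tag{3.2}$$

For finitely supported $w\ge0$, Lemma 2.1 and the Cauchy–Schwarz inequality give
$$|H(v+\eta w)-H(v)|^2\le\beta(1-\beta)\big(e^{\eta^2\|w\|^2/2}-1\big).$$
Letting $\eta\downarrow0$ and optimizing over $w$, we obtain
$$\sum_jg_j^2\le\beta(1-\beta)/2. \tag{3.3}$$

**Step 3: Lagrange multipliers.** Let $v'$ be finitely supported and satisfy (2.2). The segment from $v$ to $v'$ lies in the alternative, on which $v$ maximizes $H$. Differentiating at $v$ gives $\sum_jg_jv'_j\ge\lambda$.

For $y\ge e_1$, let $F(y)$ be the infimum of $\sum_jp_jg_j/c_j$ over finitely supported probability vectors $p$ with $\sum_je_jp_j\le y$. Then $F$ is convex and non-increasing, and $F(1)\ge\lambda$. Since $e_1<1$, it has a subgradient $-\lambda\kappa\le0$ at $1$. As $g_j/c_j\ge F(e_j)$, we get
$$g_j\ge\lambda c_j\big(1+\kappa(1-e_j)\big)\qquad\text{for all }j. \tag{3.4}$$
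By (3.3) and $\inf_jc_j>0$, we must have $\kappa>0$.

Multiply (3.4) by $v_j$ and sum. By (2.2),
$$\lambda\ge\lambda\Big((1+\kappa)\sum_jc_jv_j-\kappa\sum_je_jc_jv_j\Big)\ge\lambda .$$
So both constraints in (2.2) are equalities, which proves (b). Moreover, (3.4) is an equality whenever $v_j>0$.

**Step 4: the cut-off.** Suppose $v_n>0$ and $e_n>1$. Equality in (3.4) and $g_n\ge0$ give $\kappa\le1/(e_n-1)$. For $j\le n$ it follows that
$$1+\kappa(1-e_j)\ge1\wedge\frac{e_n-e_j}{e_n-1}.$$
With (3.2)–(3.4), this yields
$$\sum_{j\le n}c_j^2\Big(1\wedge\frac{e_n-e_j}{e_n-1}\Big)^2\le\frac{\beta(1-\beta)}{2\lambda_0^2}. \tag{3.5}$$
The left side tends to infinity with $n$. Hence there is a largest active index $D$.

Take a support point with $\mu_D\ne0$. The acceptance region is bounded in $X_D$. So $h$, as a function of $\mu_D$, is even, log-concave, analytic and not constant. This forces $g_D>0$. By (3.4), $g_j/c_j\ge g_D/c_D>0$ for all $j\le D$. Thus $h$ depends on $\mu_j$, and every $j\le D$ is active.

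In particular the index $1$ is active. Since $e_1<1$ and $\sum_jc_j(e_j-1)v_j=0$ on the support, we get $e_D>1$. Now (3.5) with $n=D$ is (3.1).

**Step 5: uniqueness of the prior.** The acceptance region is a compact convex body $C\subset\mathbb R^D$. Let $\pi'$ be another least favourable prior. Steps 1–4 apply to its symmetrization, which yields the same test. So $\pi'$ is carried by $\{\mu\in\mathbb R^D:\sum_jc_j\mu_j^2=1\}$.

Since $\Psi^\star$ is most powerful against $\pi'$, the ratio $L_{\pi'}$ equals a constant $k'>0$ on $\partial C$. The function $f=L/k-L_{\pi'}/k'$ solves $\sum_jc_j\partial_j^2f=f$ and vanishes on $\partial C$. It vanishes in $C$ by the maximum principle, and everywhere by analyticity. Taking expectations gives $k=k'$, and hence $\pi=\pi'$. $\square$

### 3.2 Quadratic tests are not minimax

**Theorem 3.2.** *For every $\alpha\in\,]0,1[$ and $M\ge1$, there is $\eta>0$ with the following property. Let $D$ be as in Theorem 3.1 and $\lambda_0$ as in (3.2). Suppose that some index $j_0$ with $e_{j_0}<1$ satisfies*
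$$D-j_0\le M,\qquad \frac1M\le c_j\le M\ \ (j_0\le j\le D),\qquad \frac{1-e_{j_0}}{e_D-e_{j_0}}\ge\frac1M,\qquad \lambda_0\ge\frac1M. \tag{3.6}$$
*Then every quadratic $\alpha$-level test has maximal second kind error probability at least $\beta+\eta$.*

Every fixed problem satisfies (3.6) with $j_0=1$ and some $M$. Hence **no quadratic test is minimax, for any $a$, $b$, $\varepsilon$, $\alpha$ and $r<1/a_1$.**

The reason is geometric. A prior with an ellipsoidal acceptance region must surround the origin, and a prior on which both constraints are saturated cannot do so.

For a finite measure $\nu$ on $\mathbb R^n$, put $L_\nu(x)=\int e^{\langle\mu,x\rangle-\|\mu\|^2/2}d\nu(\mu)$ and $C_\nu=\{L_\nu\le1\}$.

**Lemma 3.1.** *Let $\nu$ be invariant under sign changes, with compact support disjoint from the first coordinate axis. Assume that $\nu(\mu_1\ne0)>0$ and that $C_\nu$ has positive volume. Then $C_\nu$ is not almost everywhere equal to $\{P\le0\}$ for any polynomial $P$ of degree at most two.*

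*Proof.* Suppose that it is. By Fubini's theorem, we may delete the coordinates that vanish $\nu$-almost everywhere. At least two remain, and $C_\nu$ is then a compact, symmetric convex body. A set $\{P\le0\}$ of finite positive volume is an ellipsoid. After a linear change of variables, $C_\nu$ is therefore the unit ball.

This gives a finite measure $\tilde\nu$, with compact support disjoint from some line through $0$, such that
$$\int e^{\langle\mu,x\rangle}\,d(\tilde\nu-\delta_0)(\mu)=0\qquad\text{for all }\|x\|=1. \tag{3.7}$$

Let $B$ be a closed ball centred at $0$ that contains the support. For a spherical harmonic $S$, the Funk–Hecke formula gives
$$\int_{\|x\|=1}e^{\langle\mu,x\rangle}S(x)\,dx=\iota(\|\mu\|)\,S(\mu/\|\mu\|),$$
where $\iota>0$ on $]0,\infty[$ is a power times a modified Bessel function. These functions solve $\Delta f=f$, and their restrictions to $\partial B$ span a dense subspace of the continuous functions. By the maximum principle, their span approximates uniformly on $B$ every solution of $\Delta f=f$ defined near $B$. So, by (3.7), $\tilde\nu-\delta_0$ annihilates all such solutions.

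Let $E$ be the radial, decaying fundamental solution of $1-\Delta$. We have shown that $E*\tilde\nu-E$ vanishes outside $B$. This function is analytic off $\operatorname{supp}\tilde\nu\cup\{0\}$, so it vanishes along the whole line except at $0$. But $E*\tilde\nu$ is bounded near $0$, while $E$ tends to infinity there because the dimension is at least two. This is a contradiction. $\square$

*Proof of Theorem 3.2.* Let $J=\{j_0,\dots,D\}$, with $j_0$ as the first coordinate of $\mathbb R^J$. On the support of $\pi$, Theorem 3.1(b) gives
$$1=\sum_je_jc_jv_j\le e_{j_0}+(e_D-e_{j_0})\sum_{j>j_0}c_jv_j .$$
By (3.6), $\mu_J$ therefore lies in the compact set
$$K=\Big\{\mu\in\mathbb R^J:\ \|\mu\|^2\le M,\ \sum_{j>j_0}\mu_j^2\ge M^{-2}\Big\},$$
which misses the first axis.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$. For a finite sign-invariant measure $\nu$ on $K$, define
$$\mathcal R(\nu)=\inf_{\deg P\le2}\int|L_\nu-1|\,\big|\mathbf 1\{L_\nu>1\}-\mathbf 1\{P>0\}\big|\,d\gamma,$$
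$$\mathcal G(\nu)=-\int\!\!\int_{C_\nu}\frac{\partial}{\partial v_{j_0}}\prod_{j\in J}e^{-v_j/2}\cosh(\sqrt{v_j}\,x_j)\,d\gamma(x)\,d\nu .$$
Both are weakly continuous, by dominated convergence and because $\gamma(L_\nu=1)=0$. If $\nu(K)>e^{M/2}$, then $C_\nu$ is empty and $\mathcal G(\nu)=0$.

The infimum in $\mathcal R$ is attained, since $P$ can be restricted to a unit sphere of polynomials. So if $\mathcal R(\nu)=0$, Lemma 3.1 shows that $C_\nu$ is either null or a cylinder along the first axis. In both cases $\mathcal G(\nu)=0$. By compactness, there is a constant $C=C(\alpha,M)$ such that
$$\mathcal G\le\frac{\alpha}{2M^2}+C\,\mathcal R. \tag{3.8}$$

Let $X'$ collect the observations outside $J$. Given $X'$, we have $L=kL_{\nu}(X_J)$ for a sign-invariant measure $\nu=\nu(X')$ on $K$. By (3.4), $g_{j_0}\ge\lambda_0c_{j_0}\ge M^{-2}$ on the support of $\pi$. Hence
$$M^{-2}\le\int g_{j_0}\,d\pi=k\,\mathbb E_0\,\mathcal G(\nu(X')).$$
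Since $k\le1/\alpha$, (3.8) gives $k\,\mathbb E_0\mathcal R(\nu(X'))\ge1/(2CM^2)$. For a quadratic $\alpha$-level test $\Psi$, we conclude that
$$\mathbb E_\pi(1-\Psi)-\beta\ \ge\ \mathbb E_0\big[(L-k)(\Psi^\star-\Psi)\big]\ \ge\ k\,\mathbb E_0\mathcal R(\nu(X'))\ \ge\ \frac1{2CM^2}.\qquad\square$$

## 4 The asymptotic framework

We now consider a sequence of problems (1.2), indexed by $n$, with minimax errors $\beta_n$. The level $\alpha$ is fixed, while $\varepsilon$, $r$, $a$ and $b$ may all depend on $n$.

### 4.1 General result

Let $d_j$ be a positive multiple of $c_j(e_j-1)$, with one common factor chosen so that $\|d^-\|=1$. Write
$$(c_j,d_j)=\sigma_j(\cos\tau_j,\sin\tau_j),\qquad \sigma_j>0,\quad |\tau_j|<\pi/2 .$$
The angles $\tau_j$ increase to $\pi/2$. To a signal $v$ we attach its *energy measure* $\rho=\sum_j\sigma_jv_j\delta_{\tau_j}$. Every alternative satisfies
$$\int\cos\tau\,d\rho\ge1,\qquad \int\sin\tau\,d\rho\le0. \tag{4.1}$$
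Conversely, a signal with finite $\rho$ satisfying (4.1) is a multiple, by a factor at least one, of an alternative. It thus has $H(v)\le\beta_n$ and $\|v\|\ge\sqrt2\,u$.

**Definition 4.1.** A *profile* $\mathcal P$ consists of

- an angle $\tau_*\in\,]0,\pi/2]$, with $\mathbb A=[-\pi/2,\tau_*[$;
- an at most countable family $(\sigma_i,\tau_i)_{i\in I}$ in $]0,\infty[\,\times\mathbb A$;
- a measure $m$ on $\mathbb A$,

such that $\Lambda=m+\sum_i\sigma_i^2\delta_{\tau_i}$ is finite on compact subsets of $\mathbb A$.

Let $\Lambda_n=\sum_j\sigma_j^2\delta_{\tau_j}$ for the $n$-th problem. The problems *converge to* $\mathcal P$ if

1. $\Lambda_n\to\Lambda$ vaguely on $\mathbb A$;
2. $\sum_j\delta_{(\sigma_j,\tau_j)}\to\sum_{i\in I}\delta_{(\sigma_i,\tau_i)}$ vaguely on $]0,\infty[\,\times\mathbb A$;
3. $\Lambda_n([-\pi/2,\tau])\to\infty$ for every $\tau\in\,]\tau_*,\pi/2[$.

**Definition 4.2.** In the *limit problem* of $\mathcal P$, a signal is a non-negative pair $(v,f)\in l^2(I)\times L^2(m)$. One observes $(X_i)_{i\in I}\sim\mathbb Q_v$ and, independently,
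$$Z(\phi)=2^{-1/2}\int\phi f\,dm+W(\phi),\qquad\phi\in L^2(m),$$
where $W$ is a Gaussian white noise on $L^2(m)$. The signal is *feasible* if, for some $p\ge0$, the measure
$$\rho=\sum_i\sigma_iv_i\delta_{\tau_i}+f\,m+p\,\delta_{\tau_*}$$
is finite and satisfies (4.1). We write $B_\alpha(\mathcal P)$ for the minimax second kind error probability when the zero signal is tested against all feasible signals.

**Theorem 4.1.** *(a) If $u$ stays bounded away from $0$ and $\infty$, then a subsequence of the problems converges to a profile that has a feasible signal.*

*(b) If the problems converge to a profile $\mathcal P$ that has a feasible signal, then $\beta_n\to B_\alpha(\mathcal P)$.*

Together with the known cases $u\to0$ and $u\to\infty$, this identifies every limit point of the minimax error. The three parts of a profile have the following meaning.

- The indices in $I$ are the coordinates that remain individually visible.
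- The measure $m$ describes the coordinates that are visible only collectively. If $I$ is empty, the alternative is a convex set of Gaussian shifts. Then $B_\alpha=\Phi(t_{1-\alpha}-u)$ with $u^2=\frac12\inf\int f^2dm$, which is the classical formula.
- The angle $\tau_*$ marks the point beyond which energy can be hidden at no statistical cost.

We use two facts about the limit problem. First, the bound of Lemma 2.1 holds in it, with the norm of $l^2(I)\times L^2(m)$. So all laws are dominated by the null law. Comparing two signals with their minimum shows that the laws are Lipschitz in total variation.

Second, the signal $\mathbf s$ with energy measure $(\sin\tau)^-\Lambda$ has norm one, because $\|d^-\|=1$. It satisfies $\int\sin\tau\,d\rho=-1$ and $\int\cos\tau\,d\rho\ge0$.

*Proof of (a).* Let $u\ge u_0>0$. Put $\tau_0=\arctan(u_0/\sqrt2)$ and $S=\sum_{\tau_j\le\tau_0}c_j^2$. The signal
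$$v_j=S^{-1}c_j\mathbf 1\{\tau_j\le\tau_0\}+d_j^-\tan\tau_0$$
satisfies (4.1). Hence $\sqrt2\,u_0\le S^{-1/2}+u_0/\sqrt2$, so $S\le2/u_0^2$. It follows that $\Lambda_n([-\pi/2,\tau_0])\le1+S(1+\tan^2\tau_0)$ is bounded.

Helly's theorem gives conditions 1 and 3 along a subsequence, with $\tau_*\ge\tau_0$. The point measures in condition 2 are then locally bounded, so they converge along a further subsequence. Fatou's lemma shows that $m=\Lambda-\sum_i\sigma_i^2\delta_{\tau_i}$ is non-negative.

If $\tau_*<\pi/2$, or if $\Lambda$ charges $]-\pi/2,\tau_*[$, some energy measure has $\int\cos\tau\,d\rho\ge1$. Adding a multiple of $\mathbf s$ gives a feasible signal. Otherwise, for each $\tau\in\,]0,\pi/2[$, every alternative of the $n$-th problem satisfies
$$1\le\sum_jc_jv_j\le\|v\|\Big(\sum_{\tau_j\le\tau}c_j^2\Big)^{1/2}+\cot\tau\sum_jd_j^+v_j\le\|v\|\,(o(1)+\cot\tau).$$
Here we used $\langle d^+,v\rangle\le\langle d^-,v\rangle\le\|v\|$. This forces $u\to\infty$, which is excluded. $\square$

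We prove (b) in the next two subsections. By condition 2, there are distinct indices $j_n(i)$ with $(\sigma_{j_n(i)},\tau_{j_n(i)})\to(\sigma_i,\tau_i)$. Take finite sets $I_n\uparrow I$, and let $J_n$ be the set of indices not of the form $j_n(i)$ with $i\in I_n$. If $I_n$ grows slowly enough, then
$$\sum_{j\in J_n}\sigma_j^2\delta_{\tau_j}\to m\ \text{ vaguely},\qquad \max_{j\in J_n,\ \tau_j\le\tau}\sigma_j\to0\quad\text{for all }\tau<\tau_*. \tag{4.2}$$

### 4.2 Control of the lower bound

By the minimax theorem, it is enough to show that $\liminf\beta_n\ge\beta(\pi)$ for every finitely supported prior $\pi$ on feasible signals.

Replacing $(v,f)$ by $(1+\eta)(v,f)+\eta\mathbf s$ makes both inequalities in (4.1) strict. We then truncate $v$ and approximate $f$ in $L^1(m)\cap L^2(m)$. These changes are arbitrarily small in total variation. So we may assume that each signal in the support of $\pi$ is strictly feasible, with $v$ finitely supported and $f$ continuous with compact support in $\mathbb A$.

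For such a signal, define a signal $v^n$ of the $n$-th problem by
$$v^n_{j_n(i)}=v_i\quad(i\in I_n),\qquad v_j^n=\sigma_jf(\tau_j)\quad(j\in J_n).$$
It remains to represent the mass $p$. If $\tau_*=\pi/2$, we may take $p=0$, and we put $w^n=0$. Otherwise, conditions 1 and 3 give intervals $U_n$ shrinking to $\tau_*$ with $\Lambda_n(U_n)\to\infty$. We then put
$$w_j^n=p\,\sigma_j\mathbf 1\{\tau_j\in U_n\}/\Lambda_n(U_n).$$

The energy measure of $v^n+w^n$ converges weakly to $\rho$, so it satisfies (4.1) for large $n$. Since $\|w^n\|\to0$, Lemma 2.1 shows that $w^n$ has a vanishing effect on the law.

We have $\ln\cosh x=x^2/2-x^4/12+O(x^6)$. With (4.2), this gives, under the null,
$$\ln\prod_{j\in J_n}e^{-v_j^n/2}\cosh\big(\sqrt{v^n_j}X_j\big)=\frac12\sum_{j\in J_n}\sigma_jf(\tau_j)(X_j^2-1)-\frac14\int f^2dm+o_P(1).$$
By Lyapunov's theorem, this converges in law to $2^{-1/2}W(f)-\frac14\int f^2dm$. The convergence is joint over the finitely many functions $f$, and these variables are independent of the $X_{j_n(i)}$.

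Thus the likelihood ratio of the $n$-th mixture converges in law to $L_\pi$. By (2.1), $\liminf\beta_n\ge\beta(\pi)$.

### 4.3 Control of the upper bound

Let $\pi_n$ and $k_n\le1/\alpha$ be the priors and thresholds of Theorem 3.1. Pass to a subsequence along which $\beta_n$ tends to its upper limit and $k_n\to k$. For a sub-probability measure $P$ in an experiment with null law $P_0$, put
$$\mathcal A(P)=\inf_{0\le\Psi\le1}\Big\{\int(1-\Psi)\,dP+k\int\Psi\,dP_0\Big\}.$$
This is the mass of $P\wedge kP_0$, and
$$\beta_n=\mathcal A(\mathbb P_{\pi_n})-k\alpha+o(1). \tag{4.3}$$
The functional $\mathcal A$ is subadditive and Lipschitz in total variation. It does not decrease when the data are replaced by a statistic. It is also upper semicontinuous under weak convergence of the pair $(P,P_0)$, since $\Psi$ may be taken continuous.

Fix $R\ge1$ and $\eta\in\,]0,1[$.

**Step 1: bounding the energy.** By (2.3), the test $\mathbf 1\{T_{d^-}>R/2\}$ has level at most $8/R^2$. Its second kind error is at most $24/R$ when $\langle d^-,v\rangle>R$. Removing these signals from $\pi_n$ therefore changes $\mathcal A$ by $O(1/R)$. By Theorem 3.1(b), the remaining energy measures have total mass at most
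$$\sum_j(c_j+|d_j|)v_j=1+2\langle d^-,v\rangle\le3R .$$

**Step 2: passing to the limit.** Choose $\tau'\in\,]\tau_*-\eta/R,\tau_*[$. Divide $[-\pi/2,\tau'[$ into finitely many intervals $A_l$ of length at most $\eta/R$. We take all endpoints other than $-\pi/2$ to be $\Lambda$-null. Let $I'=\{i:\tau_i<\tau'\}$. To a signal of the $n$-th problem, attach the parameters
$$(v_{j_n(i)})_{i\in I'},\qquad \rho_l=\rho(A_l),\qquad p=\rho([\tau',\pi/2]).$$
Each parameter is bounded. Along a subsequence, their joint law converges in the product topology to a sub-probability measure $\pi$.

We retain the statistics $(X_{j_n(i)})_{i\in I'}$ and
$$S_l=\sum_{\tau_j\in A_l}\sigma_j(X_j^2-1)=\rho_l+\sum_{\tau_j\in A_l}\sigma_j(\xi_j^2-1)+2\sum_{\tau_j\in A_l}\sigma_j\mu_j\xi_j .$$
Consider any sequence of signals whose parameters converge, and split the last two sums into three groups.

- The terms $j=j_n(i)$, for $i$ in a fixed finite set, converge individually.
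- The other terms with $i\in I_n$ have small limiting variance if that finite set is large.
- On $J_n$, by (4.2), the first sum converges in law to $\mathcal N(0,2m(A_l))$, and the variance of the second tends to $0$.

Hence the statistics converge jointly in law to $(X_i)_{i\in I'}\sim\mathbb Q_v$ and
$$\sum_{\tau_i\in A_l}\sigma_i(X_i^2-1)+Z_l,\qquad Z_l\sim\mathcal N\big(\zeta_l,2m(A_l)\big),\qquad \zeta_l=\rho_l-\sum_{\tau_i\in A_l}\sigma_iv_i .$$
The $Z_l$ are independent of each other and of the $X_i$. Fatou's lemma gives $\zeta_l\ge0$.

This holds for every convergent sequence of parameters, including the null one, so the mixtures converge too. Let $P$ be the law of $((X_i),(Z_l))$ mixed over $\pi$. We obtain
$$\limsup\mathcal A(\mathbb P_{\pi_n})\le\mathcal A(P)+O(1/R).$$

**Step 3: constructing feasible signals.** Remove from $\pi$ the parameters with $\zeta_l>0=m(A_l)$ for some $l$. Their mixture is singular to the null law, so $\mathcal A$ is unchanged. Next, choose a finite set $I_0\subset I'$ such that $\sum_{i\in I'\setminus I_0}\sigma_iv_i\le\eta$ outside a set of $\pi$-measure $\eta$. Remove that set too, at a cost of at most $\eta$.

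With each remaining parameter, associate a signal of the limit problem. Keep $v_i$ for $i\in I_0$ and set the other $v_i$ to zero. Put $f=\zeta_l/m(A_l)$ on each $A_l$ with $m(A_l)>0$, and $f=0$ elsewhere.

For these signals and the null, the statistics $(X_i)_{i\in I_0}$ and $(\sqrt2Z(\mathbf 1_{A_l}))_l$ are sufficient. They have the law of $((X_i)_{i\in I_0},(Z_l)_l)$. So this replacement does not decrease $\mathcal A$.

We now check (4.1). Move the mass of an original energy measure in each $A_l$ to a fixed point of $A_l$, and move its mass in $[\tau',\pi/2]$ to $\tau_*$. Moving mass down to $\tau_*>0$ helps both inequalities, and all other moves have length at most $\eta/R$. So (4.1) holds up to $3\eta$. This is a closed condition on $((\rho_l),p)$, and it passes to $\pi$. Redistributing mass inside each $A_l$ costs another $3\eta$, and the truncation to $I_0$ costs $\eta$.

Let $\mathbf s_0$ be a fixed feasible signal. Adding $7\eta(\mathbf s+\mathbf s_0)$ makes all our signals feasible and changes their laws by $O(\eta)$ in total variation.

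Finally, every sub-probability mixture $P'$ of feasible signals satisfies $\mathcal A(P')\le B_\alpha(\mathcal P)+k\alpha$. With (4.3), this gives
$$\limsup\beta_n\le B_\alpha(\mathcal P)+O(1/R)+O(\eta),$$
with constants independent of $R$ and $\eta$. Letting $R\to\infty$ and $\eta\to0$ completes the proof of Theorem 4.1. $\square$

## 5 Illustrative examples: severely and extremely ill-posed problems

In this section $a$ and $b$ are fixed, and $a$ is strictly increasing. Define $N\in\mathbb N$, $\varphi\in[0,1[$ and $z>0$ by
$$r^{-2}=(1-\varphi)a_N^2+\varphi\,a_{N+1}^2,\qquad z=b_Nr/\varepsilon .$$
Let $\hat\theta\in\Theta_a(r)$ have $\hat\theta_N^2=(1-\varphi)r^2$, $\hat\theta_{N+1}^2=\varphi r^2$, and all other coordinates zero.

### 5.1 Severely ill-posed problems

Assume that
$$\frac{b_{j+1}}{b_j}\to q\in\,]0,1[,\qquad \frac{a_{j+1}^2-a_j^2}{a_j^2-a_{j-1}^2}\to\varrho\in[1,\infty[. \tag{5.1}$$
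This covers $b_j=e^{-tj}$ with Sobolev classes ($a_j=j^s$) and with analytic classes ($a_j=e^{sj}$).

For $i\in\mathbb Z$, put $[i]=(\varrho^i-1)/(\varrho-1)$, or $[i]=i$ if $\varrho=1$. Let $\mathcal B_\alpha(z,\varphi)$ be the minimax error for testing $\mathbb Q_0$ against all $\mathbb Q_v$ with $v\in l^2(\mathbb Z)$, $v\ge0$, and
$$\sum_{i\in\mathbb Z}q^{-2i}v_i\ge z^2,\qquad \sum_{i\in\mathbb Z}q^{-2i}([i]-\varphi)v_i\le0. \tag{5.2}$$

**Theorem 5.1.** *Assume (5.1).*

*(a) The function $\mathcal B_\alpha$ is continuous on $]0,\infty[\,\times[0,1]$. It tends to $1-\alpha$ as $z\to0$ and to $0$ as $z\to\infty$. As $r\to0$, uniformly in $\varepsilon$,*
$$\beta_{\varepsilon,\alpha}(r)=\mathcal B_\alpha(z,\varphi)+o(1).$$

*(b) Let $0<\beta_0<\beta_1<1-\alpha$. There are $\eta,r_0>0$ such that, if $r\le r_0$ and $\beta_{\varepsilon,\alpha}(r)\in[\beta_0,\beta_1]$, every quadratic $\alpha$-level test has maximal second kind error probability at least $\beta_{\varepsilon,\alpha}(r)+\eta$.*

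*(c) Let $a_j=e^{sj}$ and $b_j=e^{-tj}$ with $s,t>0$, and let $\beta\in\,]0,1-\alpha[$. There is a positive continuous function $\Gamma$, with period $s+t$, such that*
$$\tilde r_\varepsilon=\varepsilon^{s/(s+t)}\big(\Gamma(\ln\varepsilon)+o(1)\big)\qquad\text{as }\varepsilon\to0 .$$
*If $\beta$ is below a positive constant depending on $\alpha$, $s$ and $t$, then $\Gamma$ is not constant.*

Thus three features of the classical theory are lost.

- The limit takes every value in $]0,1-\alpha[$, but it is not of the form $\Phi(t_{1-\alpha}-u)$ with $u>0$ independent of $\alpha$. Indeed, the signal with only $v_0=z^2$ has likelihood ratio at least $e^{-z^2/2}$. So $\mathcal B_\alpha\ge(1-\alpha)e^{-z^2/2}$, which the Gaussian curve violates as $\alpha\to1$.
- No choice of filters is asymptotically minimax at the separation rate.
- In case (c) with small $\beta$, an exact separation constant does not exist.

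*Proof.* (a) Let $N\to\infty$ and let $(z,\varphi)$ converge in $]0,\infty[\,\times[0,1]$. For each $i$,
$$c_{N+i}\to z^{-2}q^{-2i},\qquad y_i:=\frac{a_{N+i}^2-r^{-2}}{a_{N+1}^2-a_N^2}\to[i]-\varphi .$$
The coefficient $d_{N+i}$ is proportional to $c_{N+i}y_i$. By (5.1), there are constants $C$ and $\gamma<1$ such that
$$c_{N+i}(1+|y_i|)\le Cz^{-2}\gamma^{|i|}\qquad\text{for }-N<i\le2. \tag{5.3}$$
Also, $y_i$ increases with $i$, and $[i]\to\infty$. So the problems converge to a profile with $I=\mathbb Z$, $m=0$ and $\tau_*=\pi/2$, whose feasible set is (5.2).

Theorem 4.1 gives convergence along every such sequence. This implies that $\mathcal B_\alpha$ is continuous and that the convergence is locally uniform.

If $z\to0$, the alternative with only $\theta_N=r$ shows that the error tends to $1-\alpha$. Next, (2.4) with $n=N+2$ and (5.3) give $w\ge0$ with $\|w\|=O(z^{-2})$ and $\langle w,v\rangle\ge1$ on the alternative. By (2.3), the error tends to $0$ if $z\to\infty$. Both limits are uniform in $N$ and $\varphi$, which completes (a).

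(b) By (a), $z$ stays in a compact subset of $]0,\infty[$. We have $D\ge N+1$. The term $j=D-1$ of (3.1) bounds
$$c_{D-1}\,\frac{a_D^2-a_{D-1}^2}{a_D^2-a_N^2}$$
by a constant. By (5.1), this quantity grows geometrically with $D-N$. Hence $D-N$ is bounded. Then (3.6) holds with $j_0=N-1$ and a fixed $M$, and Theorem 3.2 applies.

(c) The map $(\varepsilon,r)\mapsto(e^{-(s+t)}\varepsilon,e^{-s}r)$ increases $N$ by one and preserves $(z,\varphi)$. By (a),
$$B(\varepsilon,r)=\lim_{n\to\infty}\beta_{\varepsilon e^{-(s+t)n},\,\alpha}(re^{-sn})$$
exists locally uniformly on $]0,\infty[^2$. It is continuous and invariant under this map.

For $\chi>1$, we have $\Theta_a(\chi r)\subset\chi\,\Theta_a(r)$. Log-concavity of $h$ therefore gives
$$\frac{\beta_{\varepsilon,\alpha}(\chi r)}{1-\alpha}\le\Big(\frac{\beta_{\varepsilon,\alpha}(r)}{1-\alpha}\Big)^{\chi}.$$
The same holds for $B$. So the equation $B(\varepsilon,r)=\beta$ has a unique solution $r(\varepsilon)$, which is continuous in $\varepsilon$. Invariance gives $r(\varepsilon)=\varepsilon^{s/(s+t)}\Gamma(\ln\varepsilon)$ with $\Gamma$ periodic. Local uniform convergence gives $\tilde r_\varepsilon/r(\varepsilon)\to1$.

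It remains to show that $\Gamma$ is not constant for small $\beta$. The points $(a_j^2,b_j^2)$ lie on the strictly convex curve $y=x^{-t/s}$. Let $y=A-A'x$ be the line through the points $N$ and $N+1$, and put
$$\ell(r)^2=\|b\hat\theta\|^2=Ar^2-A'.$$
The ratio $\ell(r)/r^{(s+t)/s}$ is periodic in $\ln r$. Its minimum is $1$ and its maximum is some $M_{s,t}>1$. The single alternative $\hat\theta$ gives
$$\beta_{\varepsilon,\alpha}(r)\ge\Phi(t_{1-\alpha}-\ell(r)/\varepsilon).$$

For an upper bound, let $w_j=(A-A'a_j^2)^+/b_j^2$. Then $0\le w_j\le1$ and $\sum_jw_j\le C_{s,t}$. On the alternative, $\langle w,v\rangle\ge\ell(r)^2/\varepsilon^2$. Reject when $(\sum_jw_jX_j^2)^{1/2}$ exceeds $C'=(C_{s,t}/\alpha)^{1/2}$. The level is at most $\alpha$ by Markov's inequality.

By the Cauchy–Schwarz inequality, this statistic is at least $\sum_jw_j\mu_jX_j/\langle w,v\rangle^{1/2}$. That variable is Gaussian, with mean at least $\ell(r)/\varepsilon$ and variance at most one. Hence $\beta_{\varepsilon,\alpha}(r)\le\Phi(C'-\ell(r)/\varepsilon)$ whenever $\ell(r)/\varepsilon\ge C'$.

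Both bounds pass to $B$. For $\beta<1/2$, they give
$$t_{1-\beta}+t_{1-\alpha}\le\ell(r(\varepsilon))/\varepsilon\le t_{1-\beta}+C'.$$
If $\Gamma$ were constant, the maximum of the middle term would be $M_{s,t}$ times its minimum. This is impossible once $t_{1-\beta}$ is large enough. $\square$

### 5.2 Extremely ill-posed problems

Assume now that
$$\frac{b_{j+1}}{b_j}\to0,\qquad \inf_j\frac{a_{j+1}^2-a_j^2}{a_j^2-a_{j-1}^2}>0. \tag{5.4}$$
An example is the backward heat equation, $b_j=e^{-tj^2}$, with a Sobolev or analytic class. Put $\hat\mu=b\hat\theta/\varepsilon$.

**Theorem 5.2.** *Under (5.4), as $r\to0$ and uniformly in $\varepsilon$,*
$$\beta_{\varepsilon,\alpha}(r)=\mathbb P_{\hat\theta}\big(\cosh(\hat\mu_NX_N)\cosh(\hat\mu_{N+1}X_{N+1})\le k\big)+o(1),$$
*where $k$ is the $(1-\alpha)$-quantile of the same product under $H_0$.*

*Proof.* The probability displayed is the Neyman–Pearson error against $\mathbb Q_{\hat v}$, where $\hat v_j=\hat\mu_j^2$. It is therefore a lower bound.

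For $n\in\{N,N+1\}$, inequality (2.4) at index $n+1$ shows that every alternative satisfies
$$v_n+\langle w^n,v\rangle\ge\hat v_n,\qquad w_j^n=\frac{b_n^2\,(a_{n+1}^2-a_j^2)}{b_j^2\,(a_{n+1}^2-a_n^2)}\,\mathbf 1\{j<n\}.$$
By (5.4), the factor involving $a$ grows at most geometrically with $n-j$. The factor $b_n^2/b_j^2$ decays faster than every geometric sequence in $n-j$, and tends to zero for fixed $n-j\ge1$. So $w=w^N+w^{N+1}$ satisfies $\|w\|\to0$.

Fix $\eta\in\,]0,\alpha[$. Reject if the Neyman–Pearson test of level $\alpha-\eta$ rejects, or if $T_w>\eta$. By (2.3), the level is eventually at most $\alpha$. Also by (2.3), alternatives with $\langle w,v\rangle>2\eta$ are detected with probability tending to one.

The other alternatives have $v_n\ge\hat v_n-2\eta$ for $n=N,N+1$. The power of the Neyman–Pearson test is non-decreasing in both $v_n$. By Lemma 2.1, its error at $v$ exceeds its error at $\hat v$ by at most $O(\eta)$. Lowering the level by $\eta$ costs at most $\eta/\alpha$, since the Neyman–Pearson error is convex in the level. Let $\eta\to0$. $\square$

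## 6 Conclusions

Two features of Ingster's asymptotic solution hold exactly at every noise level: the filter has a finite cut-off, and the least favourable signals saturate both constraints. The optimality of quadratic tests does not carry over. It fails at every fixed noise level, and under (5.1) it fails in the limit as well. The Gaussian formula is the special case of Theorem 4.1 in which no coordinate remains individually visible.

Some questions are left open. The function $\mathcal B_\alpha$ is given as the value of a fixed testing problem, and we have no closed form for it. The gap $\eta$ in Theorem 3.2 comes from compactness and is not explicit. We proved that $\Gamma$ oscillates only for small $\beta$. We also do not know when the least favourable prior has finite support.
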